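# The Sharp Feasibility Threshold for Gaussian Bilinear Programming Problems with One Small Block

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many random bilinear inequality constraints can be satisfied when one block of variables is much smaller than the other. For $p$ constraints with independent standard Gaussian coefficients in $x\in\mathbb R^n$ and $y\in\mathbb R^m$, where $n\to\infty$ and $n/m\to0$, feasibility is lost at $p=2m+(c_*+o(1))\sqrt{nm}$, with an explicit constant $c_*\approx2.89$. Thus the rule of two constraints per variable, valid for linear programs, fails for bilinear ones. Below the threshold, every nonzero linear objective is unbounded, and a randomized primal-dual method finds a feasible point in polynomial time. Below $2m-(c_*+o(1))\sqrt{nm}$ there is no K-K-T point, for any fixed linear objective that depends on $y$. These statements hold with probability tending to one. For blocks of comparable size, the threshold is located only as $2m+\Theta(\sqrt{nm})$.

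**MR Subject Classification:** 90C26, 90C30, 60D05.

**Keywords:** bilinear programming, random constraints, feasibility threshold, primal-dual method, spherical spin glass.

## §1 Introduction

A bilinear program becomes a linear program when either of its two blocks of variables is fixed. Its global solution has been studied through cutting planes [17] and through reformulation and linearization [26]. Local methods of Newton type have also been developed. He, Liu and Wang [15] proposed an augmented Lagrangian based semismooth Newton method for the problem

$$\min\ c^Tx+d^Ty\quad\text{s.t.}\quad \alpha_i+\beta_i^Tx+\gamma_i^Ty+x^TH_iy\le0,\quad i=1,\dots,p,\tag{1}$$

where $x\in\mathbb R^n$, $y\in\mathbb R^m$ and $n\le m$. They analyzed it at a K-K-T point satisfying linear independence and the strong second order sufficient condition, and tested it on random data.

Such tests raise a prior question: when does a random bilinear program have a feasible point, a minimizer, or any K-K-T point at all? The question is not idle. The Hessian of the Lagrangian of (1) vanishes as a quadratic form on each block, so the second order condition forces $p\ge\max\{n,m\}$. No instance in Table 4.1 of [15] meets this requirement.

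For linear programs the answer is classical. By the theorem of Wendel [32] and Cover [9], Gaussian inequalities in $m$ variables cease to be solvable at $p=2m$. A general theory for convex cones is given in [3]. For (1), fixing $x$ gives the lower bound $2m$, and Gordon's inequality [14] gives the upper bound $2(\sqrt n+\sqrt m)^2$. Counting variables suggests $2(n+m)$. We know of no sharper published bounds. Related work concerns concentration in random feasibility problems [1], algorithms for random polynomial equations [20], and a replica calculation for a different bilinear classifier [10].

This paper locates the threshold for Gaussian constraints when $n\to\infty$ and $n/m\to0$. It lies at

$$p=2m+(c_*+o(1))\sqrt{nm},\qquad c_*=\frac2{\sqrt\pi}\int_{\pi/2}^{\pi}\sin\theta\left(|\tan\theta|\,\frac{|\tan\theta|+4\theta}{|\tan\theta|+\theta}\right)^{1/2}d\theta .$$

Numerical quadrature gives $c_*\approx2.89$; no proof uses this value. Each variable of the small block is therefore worth about $c_*\sqrt{m/n}$ constraints, rather than two. Although the problem is nonconvex, a polynomial-time method succeeds up to this threshold. Below the mirror value $2m-c_*\sqrt{nm}$, and for fixed $d\ne0$, no K-K-T point exists. Theorem 4.1 gives the precise statements. The data in [15] are uniformly distributed, so our theorems do not apply to that table.

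The proof studies the signed distance to ill-posedness [25,2] of the linear system in $y$ as a random function of $x$. We compute the correlations of its gradient and show that its extremes agree with those of an explicit spherical spin glass, whose ground state we evaluate. The tools are state evolution [4], Gaussian comparison and concentration arguments from [6,22,23], and the ground state formula of [7,16]. The use of orthogonal increments in our algorithm comes from Subag [28], and their construction from gradients follows [19,12].

Section 2 introduces the distance function and the covariance, and collects the results we quote. Section 3 presents the method and its analysis. Section 4 establishes the thresholds, and Section 5 concludes.

## §2 Preliminaries

A *Gaussian* matrix or vector has independent $N(0,1)$ entries. A pair of matrices is *$q$-correlated* if it is distributed as $(M,qM+\sqrt{1-q^2}B)$, with $M,B$ independent and Gaussian. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|_F$ for the trace inner product and its norm. Let $[z]_\pm=\max\{\pm z,0\}$, let $\mathbf 1$ be the vector of ones, and put

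$$\Delta=\{\lambda\in\mathbb R^p:\lambda\ge0,\ \|\lambda\|=1\}.$$

An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-e^{-bm}$ for some $b>0$ and all large $m$.

Our asymptotic regime is

$$n\to\infty,\qquad n/m\to0,\qquad (p-2m)/\sqrt{nm}\to\tau\in\mathbb R.\tag{2}$$

The $H_i$ are independent Gaussian matrices. Let $A(x)$ be the $p\times m$ matrix with rows $-x^TH_i$, and let $A^*$ be the adjoint of the linear map $A$. For unit vectors $x,x'$, the pair $(A(x),A(x'))$ is $x^Tx'$-correlated.

**Definition 2.1.** For $M\in\mathbb R^{p\times m}$, let

$$\rho_P(M)=\min_{\|y\|=1}\|[My]_-\|,\qquad \rho_D(M)=\min_{\lambda\in\Delta}\|M^T\lambda\|,\qquad h=\rho_D-\rho_P .$$

An *$\eta$-pair* of $M$ is a pair $(y,\lambda)$ with $\|y\|=1$, $\lambda\in\Delta$, $\|[My]_-\|\le\eta\sqrt m$ and $\|M^T\lambda\|\le\eta\sqrt m$.

**Lemma 2.1.** *(a) $h(M)>0$ if and only if $My>0$ is solvable, and $h(M)<0$ if and only if $My\ge0$ forces $y=0$. The function $h$ is 1-Lipschitz in the operator norm.*

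*(b) If $M$ has an $\eta$-pair, then $|h(M)|\le\eta\sqrt m$.*

*(c) Let $p>m$. For almost every $M$ we have $h(M)\ne0$ and $\nabla h(M)=\lambda y^T$, where $(y,\lambda)$ is an $\eta$-pair of $M$ with $\eta=|h(M)|/\sqrt m$.*

**Proof.** By Gordan's alternative, $\rho_D>0$ exactly when $My>0$ is solvable, and then $\rho_P=0$. Both $\rho_P$ and $\rho_D$ are 1-Lipschitz, and both vanish at some point of any segment on which $h$ changes sign. This proves (a) and (b).

For (c), we may assume that any $m$ rows of $M$ are independent and that $h$ is differentiable at $M$. If $M^T\lambda=0$ with $\lambda\in\Delta$, then $\lambda$ has more than $m$ positive entries. Any $y$ with $My\ge0$ is orthogonal to the corresponding rows, so $y=0$. Hence $h(M)\ne0$.

If $\rho_P>0$, take a minimizer $y$ and put $\lambda=[My]_-/\rho_P$. Stationarity on the sphere gives $M^T\lambda=-\rho_Py$. The function $M'\mapsto-\|[M'y]_-\|$ touches $h$ from below at $M$, so $\nabla h(M)=\lambda y^T$.

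If $\rho_D>0$, take a minimizer $\lambda$ and put $y=M^T\lambda/\rho_D$. The form $\|M^T\mu\|^2-\rho_D^2\|\mu\|^2$ attains its minimum over $\mu\ge0$ at $\lambda$, which gives $My\ge\rho_D\lambda\ge0$. Now $M'\mapsto\|M'^T\lambda\|$ touches $h$ from above, with the same conclusion. □

For standard normal variables $g,g'$ with correlation $r$, let

$$f(r)=2\mathbb E[g]_+[g']_+=\frac{\sqrt{1-r^2}+r(\pi/2+\arcsin r)}{\pi}.$$

For $q\in[-1,1]$, define $r(q)$ and $\xi(q)$ by

$$r(q)=q^2f(r(q)),\qquad \xi'(q)=qf(r(q))^2,\qquad\xi(0)=0.\tag{3}$$

**Lemma 2.2.** *(a) The number $r(q)$ is unique and continuous in $q$. The iteration $r_{t+1}=q^2f(r_t)$ converges to it from every $r_0\in[-1,1]$, and $r(1)=1$.*

*(b) $\xi(q)=\sum_{k\ge1}\xi_kq^{2k}$ with $\xi_k\ge0$ and $\xi_1>0$. Moreover,*

$$\xi'(1)=1,\qquad\xi(1)=\frac18,\qquad 4\int_0^1\sqrt{\xi''(q)}\,dq=c_*.$$

*(c) The function $(\xi'')^{-1/2}$ is nonincreasing and concave on $[0,1)$.*

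**Proof.** (a) The function $f$ maps $[-1,1]$ into $[0,1]$, with $f(1)=1$ and $0\le f'(r)<1$ for $r<1$. So $r\mapsto q^2f(r)$ strictly decreases distances on a compact interval, and the assertions follow.

(b) Since $f(0)=1/\pi$, $f'(0)=1/2$ and $f''(r)=1/(\pi\sqrt{1-r^2})$, the Taylor coefficients of $f$ are nonnegative. The iterates starting from $r_0=0$ are power series in $q^2$. Their coefficients are nonnegative, increase with $t$, and have sum at most 1. This gives the expansion of $\xi$, with $\xi''(0)=\pi^{-2}$ and $\xi'(1)=1$.

For $0<q<1$, use $r$ as the parameter, so that $q=\sqrt{r/f}$ and $\xi'=r^{1/2}f^{3/2}$. Put

$$a=\frac{\sqrt{1-r^2}}\pi,\qquad u=\frac{rf'}a,\qquad w=\frac{r^2}{1-r^2},\qquad v=(1+u)w,\qquad D=r\frac d{dr}.$$

Then $f=a(1+u)$, $Df=au$, $Du=u+v$ and $Dw=2w(1+w)$. Hence

$$D\log q=\frac1{2(1+u)},\qquad D\log\xi'=\frac{1+4u}{2(1+u)},\qquad\xi''=f^2(1+4u).$$

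Changing variables gives

$$\xi(1)=\int_0^1\frac a2\,dr=\frac18,\qquad 4\int_0^1\sqrt{\xi''}\,dq=2\int_0^1\left(\frac{a(1+4u)}{r(1+u)}\right)^{1/2}dr .$$

With $r=-\cos\theta$ we have $u=-\theta\cot\theta$, and the last expression equals $c_*$.

(c) Differentiation gives

$$S:=-\frac d{dq}(\xi'')^{-1/2}=\frac{2P}{(1+4u)^{3/2}\sqrt{rf}}>0,\qquad P=3u(1+2u)+2(1+u)v.$$

We must show that $S$ increases. We have

$$DP=3u(1+4u)+(7+20u)v+8v^2,\qquad D\log S=\frac{DP}P-\frac{6(u+v)}{1+4u}-\frac{1+2u}{2(1+u)}.$$

Multiplying $D\log S$ by $2(1+u)(1+4u)P$ yields

$$Q=3u(1-2u-8u^2-8u^3)+12(1+u)(1+2u+4u^2)v+8(1+u)(5u-1)v^2.$$

Here $v=u^2(1-\theta\cot\theta)/\theta^2$ with $\theta\in(\pi/2,\pi)$. The function $(1-\theta\cot\theta)/\theta^2$ has nonnegative Taylor coefficients, so $v\ge4u^2/\pi^2$.

The last term of $Q$ is negative only for $u<1/5$, and then $v=(1+u)u^2/\theta^2<1/50$. In all cases, the last two terms therefore sum to at least

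$$11.8(1+u)(1+2u+4u^2)v\ge4.5u^2(1+u)(1+2u+4u^2).$$

Thus $Q\ge1.5u(2-u-7u^2+2u^3+12u^4)$. This is positive, because $12u^4-7u^2\ge-49/48$ and $2u^3-u\ge-1/3$. □

We next state the results that will be quoted.

**Lemma 2.3** (Wendel [32]). *For a Gaussian $p\times m$ matrix $M$, the system $My>0$ is solvable with probability $\mathbb P(\mathrm{Bin}(p-1,\tfrac12)\le m-1)$.*

**Lemma 2.4** (Gordon [14]; see also [30]). *Let $W\in\mathbb R^{k\times l}$, $g\in\mathbb R^k$ and $g'\in\mathbb R^l$ be independent and Gaussian. Let $S$ be a nonempty compact set of unit vectors in $\mathbb R^l$, and let $C\subset\mathbb R^k$ be nonempty and closed. Then, for every $s$,*

$$\mathbb P\Big(\min_{y\in S}\operatorname{dist}(Wy,C)<s\Big)\le2\,\mathbb P\Big(\operatorname{dist}(g,C)-\max_{y\in S}\langle g',y\rangle\le s\Big).$$

This is Gordon's min-max theorem applied to $\min_{(y,z)\in S\times C}\max_{\|\lambda\|=1}\lambda^T(Wy-z)$.

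Call a sequence of deterministic maps *regular* if their Lipschitz constants are bounded and their values at 0 have norm $O(\sqrt m)$.

**Lemma 2.5** (state evolution; [4, Theorem 1], rescaled). *Let $W\in\mathbb R^{p\times N}$ have independent $N(0,1/m)$ entries, where $p/m$ and $N/m$ have positive limits. Let $e_t:\mathbb R^N\to\mathbb R^N$ and $\ell_t:\mathbb R^p\to\mathbb R^p$ be regular, with $e_0$ constant and $\ell_{-1}=0$. Assume that $m^{-1}\mathbb E\langle e_s(Z),e_t(Z')\rangle$ and $m^{-1}\mathbb E\langle\ell_s(Z),\ell_t(Z')\rangle$ converge whenever $(Z,Z')$ has independent centered normal coordinate pairs with a fixed covariance.*

*Define centered normal vectors $(V^t)_{t\ge0}$ and $(U^t)_{t\ge1}$, independent across coordinates, by*

$$\mathbb EV_i^sV_i^t=\lim\tfrac1m\mathbb E\langle e_s(U^s),e_t(U^t)\rangle,\qquad\mathbb EU_j^{s+1}U_j^{t+1}=\lim\tfrac1m\mathbb E\langle\ell_s(V^s),\ell_t(V^t)\rangle,$$

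*and assume that all variances are positive. With $a_t=m^{-1}\mathbb E\operatorname{div}e_t(U^t)$ and $a_t'=m^{-1}\mathbb E\operatorname{div}\ell_t(V^t)$, put*

$$g^t=We_t(u^t)-a_t\ell_{t-1}(g^{t-1}),\qquad u^{t+1}=W^T\ell_t(g^t)-a_t'e_t(u^t).$$

*Then, for fixed $s,t$ and regular maps $\phi,\psi$,*

$$m^{-1}\langle\phi(u^s),\psi(u^t)\rangle-m^{-1}\mathbb E\langle\phi(U^s),\psi(U^t)\rangle\to0$$

*in probability. The same holds for $g$ and $V$.*

**Lemma 2.6** ([7,16]). *Let $\zeta$ be a nonzero even polynomial with nonnegative coefficients and $\zeta(0)=0$. Let $G_\zeta$ be the centered Gaussian process on the unit sphere of $\mathbb R^n$ with covariance $\zeta(x^Tx')$. Then*

$$\lim_{n\to\infty}\frac{\mathbb E\max G_\zeta}{\sqrt n}=\inf_\varphi\frac12\int_0^1\Big(\zeta''\varphi+\frac1\varphi\Big)dq,$$

*where $\varphi$ ranges over the continuous, positive, nonincreasing, concave functions on $[0,1]$.*

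We also use Gaussian concentration, the standard bound on the norm of a Gaussian matrix, and the Dudley and Sudakov-Fernique inequalities [31]. Finally, let $Z,Z'$ be independent Gaussian vectors, and let $\phi,\psi$ be square integrable with square integrable gradients. The Gaussian covariance identity states that

$$\operatorname{Cov}(\phi(Z),\psi(Z))=\int_0^1\mathbb E\big\langle\nabla\phi(Z),\nabla\psi(sZ+\sqrt{1-s^2}Z')\big\rangle\,ds.\tag{4}$$

## §3 Primal-dual method and its analysis

This section presents a method for solving $x^TH_iy<0$, $i=1,\dots,p$, and derives the estimates on which both the method and the thresholds rest.

Given a $p\times m$ matrix $M$, put $X=M/\sqrt m$, $y^0=\mathbf 1$ and $\lambda^{-1}=0$, and iterate

$$\lambda^s=[\lambda^{s-1}-Xy^s]_+,\qquad y^{s+1}=\frac p{2m}y^s+X^T\lambda^s .\tag{5}$$

The first formula is the multiplier update of the augmented Lagrangian method, with unit penalty. Let $\hat y,\hat\lambda$ be the normalizations of $y^t,\lambda^t$, and set $\Psi_t(M)=\hat\lambda\hat y^T$. Whenever a vector to be normalized is zero, any fixed admissible unit vector is used instead.

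**Algorithm 3.1.**

**Step 1** Choose integers $L\ge2$ and $K,t\ge1$. Let $v_1$ be the first coordinate vector of $\mathbb R^n$, and set $k:=1$.

**Step 2** Put $x_k=L^{-1/2}(v_1+\dots+v_k)$. If $k=L$, go to Step 5. Otherwise draw independent Gaussian matrices $B_{k1},\dots,B_{kK}$ and compute

$$D_k=\frac1K\sum_{j=1}^K\Psi_t\big(A(x_k)+\sqrt{1-k/L}\,B_{kj}\big).$$

**Step 3** Let $E_k$ be the normalized component of $D_k$ orthogonal to $E_1,\dots,E_{k-1}$.

**Step 4** Let $v_{k+1}$ be the normalized component of $A^*(E_k)$ orthogonal to $v_1,\dots,v_k$. Set $k:=k+1$ and return to Step 2.

**Step 5** Start from $y=0$. While some row $a^T$ of $A(x_L)$ has $a^Ty\le0$, replace $y$ by $y+a$. Return $(x_L,y)$.

Four propositions prepare the analysis. The first says that a critical linear system has essentially one approximate primal-dual solution.

**Proposition 3.1.** *Let $p/m\to2$ and $\varepsilon>0$. For all sufficiently small $\eta>0$, w.o.p. any two $\eta$-pairs of a Gaussian matrix $M$ satisfy $\|y-y'\|+\|\lambda-\lambda'\|\le\varepsilon$.*

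**Proof.** Fix a small $\delta\le0.01$ and let $\eta\le\delta^2/100$.

*The primal vectors.* Put $\mu=1/\sqrt{2\pi}$ and $C=\{z\ge0:|\mathbf 1^Tz/p-\mu|\ge\delta\}$. For Gaussian $g\in\mathbb R^p$ and $g'\in\mathbb R^m$, w.o.p.

$$\|[g]_-\|^2\ge(1-\eta)m,\qquad|\mathbf 1^T[g]_+/p-\mu|\le\delta/2,\qquad\|g'\|\le(1+\eta)\sqrt m.$$

For $z\in C$ we then have

$$\|g-z\|^2\ge\|[g]_-\|^2+\|[g]_+-z\|^2\ge(1-\eta+\delta^2/4)m.$$

By Lemma 2.4, w.o.p. $\operatorname{dist}(My,C)\ge6\eta\sqrt m$ for all unit $y$. So $\|[My]_-\|\le5\eta\sqrt m$ implies $[My]_+\notin C$, and hence

$$|\mathbf 1^TMy/p-\mu|\le2\delta.\tag{6}$$

Let $y,y'$ come from $\eta$-pairs, and put $z=y+y'$. By (6), $\mathbf 1^TMz/p\ge2(\mu-2\delta)$. Since $\|M\|\le1.8\sqrt p$ w.o.p., it follows that $\|z\|\ge2/5$. Thus (6) also applies to $z/\|z\|$, and

$$2(\mu-2\delta)\le(\mu+2\delta)\|z\|.$$

Therefore $\|y-y'\|^2=4-\|z\|^2=O(\delta)$.

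*The multipliers.* Put $\nu=1/\sqrt\pi$ and $S=\{\lambda\in\Delta:|\mathbf 1^T\lambda/\sqrt p-\nu|\ge\delta\}$. For Gaussian $g'\in\mathbb R^p$, let $\lambda^\circ=[g']_+/\|[g']_+\|$. W.o.p., $\|[g']_+\|\le(1+\eta)\sqrt m$ and $|\mathbf 1^T\lambda^\circ/\sqrt p-\nu|\le\delta/2$. Every $\lambda\in S$ then satisfies

$$\langle g',\lambda\rangle\le\|[g']_+\|\big(1-\tfrac12\|\lambda-\lambda^\circ\|^2\big)\le(1+\eta)(1-\delta^2/8)\sqrt m.$$

Lemma 2.4, applied to $M^T$ with $C=\{0\}$, shows that w.o.p. $\|M^T\lambda\|>2\eta\sqrt m$ on $S$.

For two $\eta$-pairs we have $\|\lambda+\lambda'\|\ge1$. So $\lambda$, $\lambda'$ and their normalized sum all lie outside $S$. Hence $2(\nu-\delta)\le(\nu+\delta)\|\lambda+\lambda'\|$, and $\|\lambda-\lambda'\|^2=O(\delta)$. Taking $\delta$ small completes the proof. □

**Proposition 3.2.** *Let $p/m\to2$ and $\eta>0$.*

*(a) There is $t_0=t_0(\eta)$ such that, for each fixed $t\ge t_0$, the pair $(\hat y,\hat\lambda)$ is w.o.p. an $\eta$-pair of a Gaussian matrix $M$.*

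*(b) Fix $q\in(-1,1)$. For each sufficiently large fixed $t$, a $q$-correlated pair satisfies $|\langle\Psi_t(M),\Psi_t(M')\rangle-\xi'(q)|\le\eta$ w.o.p.*

*(c) For each $t$ there is $C_t$ such that, w.o.p., $\|\Psi_t(M+R)-\Psi_t(M)\|_F\le C_t\|R\|/\sqrt m$ for all $R$ with $\|R\|\le\sqrt m/C_t$.*

**Proof.** Write $M'=qM+\sqrt{1-q^2}B$ and $W=[M,B]/\sqrt m$. For a unit vector $\omega\in\mathbb R^2$, define

$$J_\omega:\mathbb R^m\to\mathbb R^{2m},\qquad J_\omega y=(\omega_1y,\omega_2y).$$

With $\omega=(1,0)$ and $\omega'=(q,\sqrt{1-q^2})$, we have $WJ_\omega=M/\sqrt m$, $WJ_{\omega'}=M'/\sqrt m$ and $J_\omega^TJ_{\omega'}=qI$.

In Lemma 2.5, take $e_0=J_\omega\mathbf 1$, $e_s(u)=J_\omega J_\omega^Tu$ for $1\le s\le t+1$, and $\ell_s(g)=[g]_-$. Then $a_s=1$ for $s\ge1$ and $a_s'=-p/(2m)$. The recursion is exactly (5), with

$$y^s=J_\omega^Tu^s,\qquad g^s=Xy^s-\lambda^{s-1},\qquad\lambda^s=[g^s]_-.$$

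At time $t+2$, restart it with the constant map $J_{\omega'}\mathbf 1$, and continue with $\omega'$ in place of $\omega$. This runs (5) for $M'$, whose iterates we mark by primes. The required limits exist, and all variances equal 1.

Define $\mu_0=0$, $\mu_{s+1}=f(\mu_s)$, $r_0=q$ and $r_{s+1}=q^2f(r_s)$. Induction in the covariance recursion shows that $\mu_s$ is the correlation of the Gaussian limits of $g^s$ and $g^{s+1}$, and that $r_s$ is that of $g^s$ and $g'^s$. Consequently, in probability and for $t\ge1$,

$$\frac{\|y^t\|^2}m,\ \frac{\|\lambda^t\|^2}m\to1,\qquad\frac{\|y^{t+1}-y^t\|^2}m,\ \frac{\|\lambda^t-\lambda^{t-1}\|^2}m\to2(1-\mu_t),$$

$$\frac{\langle y^t,y'^t\rangle}m\to qf(r_{t-1}),\qquad\frac{\langle\lambda^t,\lambda'^t\rangle}m\to f(r_t).\tag{7}$$

On $\{\|M\|\le5\sqrt m\}$, induction in (5) shows that $y^s/\sqrt m$ and $\lambda^s/\sqrt m$ are bounded, and are $O(m^{-1/2})$-Lipschitz in the operator norm of $M$. The constants depend only on $s$. So the quantities in (7) are $O(m^{-1/2})$-Lipschitz functions of $(M,B)$ on $\{\|M\|,\|B\|\le3\sqrt m\}$, a set of overwhelming probability. Extend them to the whole space with the same Lipschitz constants. Gaussian concentration then shows that each is w.o.p. within any fixed distance of its limit. This also proves (c).

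Finally,

$$Xy^t=[g^t]_++\lambda^{t-1}-\lambda^t,\qquad X^T\lambda^t=y^{t+1}-\frac p{2m}y^t.$$

By Lemma 2.2(a), $\mu_t\to1$ and $qf(r_{t-1})f(r_t)\to\xi'(q)$. These facts give (a) and (b). □

**Proposition 3.3.** *Let $p/m\to2$ and $\varepsilon>0$. There are $\eta=\eta(\varepsilon)>0$ and $b>0$ with the following property for all large $m$ and every $q\in[-1,1]$. With probability at least $1-e^{-bm}$, all $\eta$-pairs $(y,\lambda)$ and $(y',\lambda')$ of a $q$-correlated pair $(M,M')$ satisfy*

$$|\langle\lambda y^T,\lambda'y'^T\rangle-\xi'(q)|\le\varepsilon,$$

*and also*

$$|\langle\nabla h(M),\nabla h(M')\rangle-\xi'(q)|\le\varepsilon.\tag{8}$$

**Proof.** Choose $\eta\le\varepsilon/4$ so that Proposition 3.1 holds for $2\eta$-pairs with accuracy $\varepsilon/4$. Write $M_q=qM+\sqrt{1-q^2}B$. Choose a finite grid in $(-1,1)$ such that each $q\in[-1,1]$ has a grid point $\bar q$ with

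$$|\xi'(q)-\xi'(\bar q)|\le\varepsilon/4,\qquad\|M_q-M_{\bar q}\|\le\eta\sqrt m\quad\text{whenever }\|M\|,\|B\|\le3\sqrt m.$$

An $\eta$-pair of $M_q$ is then a $2\eta$-pair of $M_{\bar q}$.

Choose $t$ so that Proposition 3.2(a),(b) hold at all grid points. By Proposition 3.1, w.o.p. $\lambda y^T$ and $\lambda'y'^T$ lie within $\varepsilon/4$ of $\Psi_t(M)$ and $\Psi_t(M_{\bar q})$, respectively. This proves the first assertion, uniformly in $q$.

By Proposition 3.2(a) and Lemma 2.1(b),(c), each gradient in (8) is w.o.p. given by an $\eta$-pair. This proves (8). □

**Proposition 3.4.** *Under (2), a Gaussian $p\times m$ matrix satisfies $\mathbb Eh(M)=-(\tau/4+o(1))\sqrt n$.*

**Proof.** Put $Z=h(M)-\mathbb Eh(M)$ and $\Lambda(\theta)=\mathbb Ee^{\theta Z}$. Then $1\le\Lambda(\theta)\le e^{\theta^2/2}$. By (4),

$$\Lambda'(\theta)=\theta\int_0^1\mathbb E\big[e^{\theta Z}\langle\nabla h(M),\nabla h(M_s)\rangle\big]ds,$$

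where $(M,M_s)$ is $s$-correlated. We have $\int_0^1\xi'=1/8$. By the Cauchy-Schwarz inequality, the event on which (8) fails contributes an error of at most $2e^{-bm/2+\theta^2}$ to the integral. This is $o(1)$ for $|\theta|=O(\sqrt n)$.

Hence $\Lambda'(\theta)/\Lambda(\theta)=\theta(1/8+o(1))$ uniformly in such a range. For every fixed $\theta$,

$$n^{-1}\log\mathbb Ee^{\theta\sqrt nZ}\to\theta^2/16.$$

The Gärtner-Ellis theorem [11] gives $n^{-1}\log\mathbb P(\pm Z>s\sqrt n)\to-4s^2$ for each $s>0$.

Let $l\in[-\infty,\infty]$ be a subsequential limit of $-\mathbb Eh/\sqrt n$. By monotonicity in $s$, along this subsequence

$$n^{-1}\log\mathbb P(\pm h>0)\to-4[l]_\pm^2.$$

On the other hand, Lemmas 2.1 and 2.3 and the moderate deviation estimate for the binomial distribution [11] show that these limits equal $-[\tau]_\pm^2/4$. Thus $l=\tau/4$. □

**Theorem 3.1.** *Assume (2), and let $\varepsilon>0$. There are $L,K,t$, depending only on $\varepsilon$, such that with probability tending to one*

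$$h(A(x_L))\ge\tfrac14(c_*-\tau-\varepsilon)\sqrt n.$$

*If $\varepsilon<c_*-\tau$, then with probability tending to one Algorithm 3.1 returns $(x,y)$ with $x^TH_iy<0$ for all $i$, after $O(m^4)$ real arithmetic operations and Gaussian draws.*

**Proof.** Choose $L$ so that $4\int_0^{1-1/L}\sqrt{\xi''}>c_*-\varepsilon/2$. Let $\varepsilon'>0$ be small, to be fixed below. Take $K\ge1/\varepsilon'$, take $\eta=\eta(\varepsilon')$ from Proposition 3.3, and take $t=t_0(\eta)$. The symbol $O_{\mathbb P}(1)$ denotes a quantity bounded in probability, in the Frobenius norm for matrices.

Firstly, we describe the law of the iterates by Gaussian conditioning, as in [5]. Condition on all the $B_{kj}$. The algorithm accesses $A$ through

$$A(v_1),\ A^*(E_1),\ A(v_2),\ A^*(E_2),\ \dots,$$

and each argument is determined by the earlier answers. Given these answers, the part of $A$ orthogonal to all earlier arguments remains standard Gaussian.

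The component of $A^*(E_k)$ orthogonal to $v_1,\dots,v_k$ is therefore standard Gaussian in dimension $n-k$. Its norm is $\langle E_k,A(v_{k+1})\rangle=\sqrt n+O_{\mathbb P}(1)$. For $j<k$ we have $\langle E_j,A(v_{k+1})\rangle=0$, because $A^*(E_j)$ lies in the span of $v_1,\dots,v_{j+1}$.

The component of $A(v_{k+1})$ orthogonal to $E_1,\dots,E_k$ is conditionally standard Gaussian. Complete it by independent $N(0,1)$ coordinates along $E_1,\dots,E_k$, and call the result $W_{k+1}$. With $W_1=A(v_1)$, the $W_k$ and $B_{kj}$ are independent Gaussian matrices, and

$$A(x_k)=M_k+R_k,\qquad M_k=\frac1{\sqrt L}\sum_{j\le k}W_j,\qquad R_k=\sqrt{\frac nL}\sum_{j<k}E_j+O_{\mathbb P}(1).\tag{9}$$

In particular, $\|R_k\|/\sqrt m\to0$ in probability.

Secondly, we compute the relevant inner products. The matrices $M_{kj}=M_k+\sqrt{1-k/L}\,B_{kj}$ and $M_L$ are Gaussian. Distinct matrices $M_{kj}$ and $M_{k'j'}$ are $\min\{k,k'\}/L$-correlated, and $(M_{kj},M_L)$ is $k/L$-correlated. By Proposition 3.2(c),

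$$\Big\|D_k-\frac1K\sum_j\Psi_t(M_{kj})\Big\|_F\to0\quad\text{in probability}.$$

The mean value theorem for Lipschitz functions [8, Theorems 2.3.7 and 2.5.1] gives

$$h(A(x_L))-h(M_L)=\langle\Xi,R_L\rangle.\tag{10}$$

Here $\Xi$ lies in the closed convex hull of the gradients $\nabla h(M)$ at matrices $M$ that satisfy Lemma 2.1(c) and $\|M-M_L\|\le\|R_L\|+1$.

With probability tending to one, both $|h(M_L)|$ and $\|R_L\|+1$ are at most $\eta\sqrt m/3$. Each of these gradients is then given by an $\eta$-pair of $M_L$. Propositions 3.2(a) and 3.3 now yield, with probability tending to one,

$$\big|\langle D_k,D_l\rangle-\xi'(\min\{k,l\}/L)\big|\le3\varepsilon',\qquad\big|\langle D_k,\Xi\rangle-\xi'(k/L)\big|\le3\varepsilon'\tag{11}$$

for all $k,l<L$.

Put $\delta_k=\xi'(k/L)-\xi'((k-1)/L)>0$ and $D_0=0$. If (11) held with $\varepsilon'=0$, the increments $D_k-D_{k-1}$ would be orthogonal with squared norms $\delta_k$, and $\langle E_k,\Xi\rangle$ would equal $\sqrt{\delta_k}$. The Gram-Schmidt coefficients are continuous at a nonsingular Gram matrix. We can therefore fix $\varepsilon'$, depending only on $L$ and $\varepsilon$, so that (11) implies

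$$\langle E_k,\Xi\rangle\ge\sqrt{\delta_k}-\frac{\varepsilon}{16\sqrt L}.$$

By the Cauchy-Schwarz inequality, $\sqrt{\delta_k/L}\ge\int_{(k-1)/L}^{k/L}\sqrt{\xi''}$. So (9) and (10) give

$$h(A(x_L))-h(M_L)\ge\tfrac14\big(c_*-\tfrac34\varepsilon\big)\sqrt n-O_{\mathbb P}(1).$$

Since $h(M_L)=\mathbb Eh+O_{\mathbb P}(1)$, Proposition 3.4 proves the first assertion.

Finally, suppose that $\varepsilon<c_*-\tau$. With probability tending to one, $\rho_D(A(x_L))\ge1$ and $\|A(x_L)\|\le5\sqrt m$. The convex hull of the rows then has distance at least $p^{-1/2}$ from the origin, and each row has norm at most $5\sqrt m$. By the perceptron bound [24], Step 5 stops after at most $25mp$ updates, each of cost $O(mp)$. Steps 1–4 cost $O(nmp)$. □

## §4 Thresholds for random bilinear programs

This section shows that the value reached by Algorithm 3.1 is optimal, and draws the consequences for problem (1). For unit vectors $x$, let

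$$Y(x)=h(A(x))-\mathbb Eh(A(x)).$$

Let $G$ be the centered Gaussian process with covariance $\xi(x^Tx')$. It exists by Lemma 2.2(b).

**Proposition 4.1.** *Assume (2). For any nonempty compact sets $S=S_n$ of unit vectors, and for either sign,*

$$\mathbb E\max_S(\pm Y)=\mathbb E\max_SG+o(\sqrt n).$$

**Proof.** We first reduce to a finite set. Join $x$ to $x'$ by a great circle arc $x_s$ of unit speed and length $\ell\le\pi\|x-x'\|/2$. Then

$$Y(x')-Y(x)=\int_0^\ell\langle\nabla h(A(x_s)),A(\dot x_s)\rangle\,ds.$$

For each $s$, the matrices $A(x_s)$ and $A(\dot x_s)$ are independent and Gaussian. As in the Maurey-Pisier argument, Jensen's inequality gives $\mathbb Ee^{\theta(Y(x')-Y(x))}\le e^{\theta^2\ell^2/2}$. Also $\mathbb E(G(x)-G(x'))^2\le\|x-x'\|^2$, since $|\xi'|\le1$.

Take a $\delta$-net $\mathcal N\subset S$ with $|\mathcal N|\le(3/\delta)^n$. By Dudley's inequality, replacing $S$ by $\mathcal N$ changes each expected maximum by $O(\delta\sqrt{n\log(3/\delta)})$.

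For $\nu>0$, let $\Phi(z)=\nu^{-1}\log\sum_{x\in\mathcal N}e^{\nu z_x}$. Then

$$0\le\Phi(z)-\max z\le\nu^{-1}\log|\mathcal N|,\qquad\sum_{x,x'}|\partial_{xx'}\Phi|\le2\nu.$$

Take $G$ independent of $A$, and put $\psi(s)=\mathbb E\Phi(\pm\sqrt s\,Y+\sqrt{1-s}\,G)$. Applying (4) to $A$, and Gaussian integration by parts to $G$, gives

$$\psi'(s)=\frac12\sum_{x,x'}\mathbb E\big[\partial_{xx'}\Phi\cdot(\Gamma_{xx'}-\xi(x^Tx'))\big],$$

where

$$\Gamma_{xx'}=x^Tx'\int_0^1\langle\nabla h(A(x)),\nabla h(A_u(x'))\rangle\,du.$$

Here $A_u=uA+\sqrt{1-u^2}A'$, and $A'$ is an independent copy of $A$.

With $q=x^Tx'$, the pair $(A(x),A_u(x'))$ is $uq$-correlated, and $q\int_0^1\xi'(uq)\,du=\xi(q)$. For each fixed $\varepsilon>0$, (8) and a union bound therefore give

$$\mathbb E\max_{x,x'}|\Gamma_{xx'}-\xi(x^Tx')|\le\varepsilon+2|\mathcal N|^2e^{-bm}\le2\varepsilon$$

for large $n$, because $n=o(m)$. Hence $|\psi(1)-\psi(0)|\le2\nu\varepsilon$.

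With $\nu=\sqrt{n/\varepsilon}$, the expected maxima over $\mathcal N$ differ by at most $(2+\log(3/\delta))\sqrt{\varepsilon n}$. Let $\varepsilon\to0$ and then $\delta\to0$. □

**Proposition 4.2.** *Under (2), in expectation and in probability,*

$$\frac1{\sqrt n}\max_{\|x\|=1}h(A(x))\to\frac{c_*-\tau}4,\qquad\frac1{\sqrt n}\min_{\|x\|=1}h(A(x))\to-\frac{c_*+\tau}4.$$

**Proof.** Both extrema are 1-Lipschitz functions of the entries of the $H_i$, so it suffices to treat expectations. By Propositions 3.4 and 4.1, we must show that $\mathbb E\max G/\sqrt n\to c_*/4$ on the whole sphere.

Let $\zeta(q)=\sum_{k\le K}\xi_kq^{2k}$. Write $G=G_\zeta+G'$ with independent summands. Comparing $G'$ with a linear process by the Sudakov-Fernique inequality gives

$$0\le\mathbb E\max G-\mathbb E\max G_\zeta\le\Big(n\sum_{k>K}2k\xi_k\Big)^{1/2}.$$

The sum on the right tends to zero as $K\to\infty$, because $\xi'(1)=1$.

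By the arithmetic-geometric mean inequality, the infimum in Lemma 2.6 is at least $\int_0^1\sqrt{\zeta''}$. This tends to $c_*/4$ as $K\to\infty$.

Conversely, by Lemma 2.2(c), the function $\varphi=(\xi'')^{-1/2}+\varepsilon$, extended continuously to $q=1$, is admissible in Lemma 2.6. Since $\zeta''\le\xi''$, the infimum is at most $c_*/4+\varepsilon/2$. Let $K\to\infty$ and $\varepsilon\to0$. □

**Theorem 4.1.** *Assume (2), and let all entries of the $H_i,\beta_i,\gamma_i$ be independent $N(0,1)$ variables. Each of the following holds with probability tending to one.*

*(i) If $\tau<c_*$, then (1) is strictly feasible for every $\alpha$, and is unbounded below for every $(c,d)\ne0$. A feasible point is obtained in polynomial time by scaling the output of Algorithm 3.1.*

*(ii) If $\tau>c_*$, then the feasible set of (1) is compact for every $\alpha$. In particular, a global minimizer exists whenever $\alpha\le0$. If $\alpha$ is an independent Gaussian vector, the feasible set is empty.*

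*(iii) If $\tau<-c_*$ and $d\ne0$ is deterministic, then the stationarity condition*

$$d+\sum_{i=1}^p\lambda_i(\gamma_i+H_i^Tx)=0,\qquad\lambda\ge0,\tag{12}$$

*has no solution $(x,\lambda)$. Hence (1) has no K-K-T point, whatever $\alpha$ and $c$ may be. If $\tau>-c_*$, then (12) is solvable for every $d$.*

**Proof.** Changing $n$ or $m$ by one does not affect (2), so Proposition 4.2 also applies in the neighbouring dimensions.

(i) Theorem 3.1 provides $(x,y)$ with $x^TH_iy<0$ for all $i$. At $(sx,sy)$, each constraint is a quadratic in $s$ with negative leading coefficient. So all constraints hold strictly beyond an explicitly computable value of $s$.

The set of such pairs $(x,y)$ is open and invariant under $(x,y)\mapsto(-x,-y)$. If $(c,d)\ne0$, it therefore contains a pair with $c^Tx+d^Ty<0$, along which the objective is unbounded.

(ii) Let $\alpha'$ be an independent Gaussian vector, and put

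$$\tilde H_i=\begin{pmatrix}\alpha_i'&\gamma_i^T\\\beta_i&H_i\end{pmatrix}.$$

By Proposition 4.2 and Lemma 2.1(a), no unit vectors $\tilde x,\tilde y$ satisfy $\tilde x^T\tilde H_i\tilde y\le0$ for all $i$. For $\alpha=\alpha'$, this proves infeasibility.

Suppose that, for some $\alpha$, there is an unbounded sequence of feasible points $(x^k,y^k)$. Normalize $(1,x^k)$ and $(1,y^k)$, and pass to limits $\tilde x,\tilde y$ along a subsequence on which $\|(x^k,y^k)\|\to\infty$. The product of their first coordinates is zero, so the corner entry of $\tilde H_i$ plays no role. Thus $\tilde x^T\tilde H_i\tilde y\le0$ for all $i$, a contradiction. The feasible set is therefore compact, and it contains the origin when $\alpha\le0$.

(iii) Let the columns of $O\in\mathbb R^{m\times(m-1)}$ be an orthonormal basis of $d^\perp$. The $(n+1)\times(m-1)$ matrices

$$\begin{pmatrix}\gamma_i^T\\H_i\end{pmatrix}O$$

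are independent and Gaussian. Let $\tilde A$ be the associated linear map.

A solution of (12) has $\lambda\ne0$ and $\tilde A(1,x)^T\lambda=0$. So $h(\tilde A(\tilde x))\le0$ at the normalization $\tilde x$ of $(1,x)$. For $\tau<-c_*$, this contradicts Proposition 4.2.

For $\tau>-c_*$, Proposition 4.2 gives a unit vector $x$ with $h(A(x))<0$. By continuity of $h$, for large $s$ no nonzero $y$ satisfies $(\gamma_i+sH_i^Tx)^Ty\le0$ for all $i$. By Farkas' lemma, the vectors $\gamma_i+sH_i^Tx$ positively span $\mathbb R^m$. Hence (12) is solvable for every $d$. □

**Corollary 4.1.** *Let all constraint coefficients in (1) be independent $N(0,1)$ variables, and let $n\to\infty$ with $n\le m$. The following hold with probability tending to one.*

*(a) For each $\varepsilon>0$ there is $\delta>0$ such that, when $n\le\delta m$, problem (1) is feasible if $p\le2m+(c_*-\varepsilon)\sqrt{nm}$ and infeasible if $p\ge2m+(c_*+\varepsilon)\sqrt{nm}$.*

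*(b) There is an absolute constant $c_0>0$ such that, for all ratios $n/m\le1$, problem (1) is feasible if $p\le2m+c_0\sqrt{nm}$ and infeasible if $p\ge2m+7\sqrt{nm}$.*

**Proof.** (a) There are $\delta,n_0$ with the following property for $n_0\le n\le\delta m$. At $p=\lfloor2m+(c_*-\varepsilon)\sqrt{nm}\rfloor$, the expected maximum of $h$ for the matrices $H_i$ is at least $\varepsilon\sqrt n/8$. At $p=\lceil2m+(c_*+\varepsilon)\sqrt{nm}\rceil$, the expected maximum for the matrices $\tilde H_i$ is at most $-\varepsilon\sqrt n/8$.

Indeed, otherwise a sequence of counterexamples would satisfy (2) and contradict Proposition 4.2. Now use Gaussian concentration, monotonicity in $p$, and the arguments for Theorem 4.1(i),(ii).

(b) For feasibility, apply (a) with $\varepsilon=c_*/2$, setting all but $\min\{n,\lfloor\delta m\rfloor\}$ coordinates of $x$ to zero.

For infeasibility, apply Lemma 2.4 to the matrix whose rows are the vectorized $-\tilde H_i$. Take $C=\mathbb R^p_+$, and let $S$ be the set of rank-one matrices of unit norm. The mean of $\max_S\langle g',\cdot\rangle$ is at most $\sqrt{n+1}+\sqrt{m+1}$, while $\operatorname{dist}(g,C)=\sqrt{p/2}+O_{\mathbb P}(1)$. If $p\ge2m+7\sqrt{nm}$, then $\sqrt{p/2}\ge\sqrt m+1.1\sqrt n$. Gaussian concentration completes the proof. □

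**Remark.** In Theorem 4.1(ii), suppose that $(c,d,\alpha)$ is independent of the other data and has a density supported in $\{\alpha<0\}$. By the genericity theorem of Spingarn and Rockafellar [27], every local minimizer almost surely satisfies linear independence, strict complementarity and second order sufficiency. So in this phase the hypotheses of [15] hold at the global minimizer. In the phase $\tau<-c_*$, with $d\neq0$ fixed, they hold nowhere.

## §5 Conclusions

For Gaussian constraints with $n\to\infty$ and $n/m\to0$, this paper has located the threshold for feasibility and boundedness of problem (1) at $2m+(c_*+o(1))\sqrt{nm}$. A primal-dual method finds feasible points up to this threshold in polynomial time. The stationarity condition in $y$ becomes solvable at the mirror value $2m-(c_*+o(1))\sqrt{nm}$.

Two questions remain open. When $n/m$ tends to a positive constant, we obtain the order of the correction to $2m$ but not its exact coefficient. For $-c_*<\tau<c_*$, we show that (12) is solvable, but we do not decide whether the full K-K-T system has a solution.
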